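# A Short Proof of the log–Sobolev Bound for π–recursive Markov Chains

Claude

*Autonomous unpublished manuscript*

Jerrum and Son proved that the log–Sobolev constant of a π–recursive Markov chain is at least half its least transition probability. We give a proof whose analytic part consists of two one–line estimates, one from $\log s\le s-1$ and one from Cauchy–Schwarz. A change of normalisation makes the weights of the two halves of a split cancel. This removes the inequality on a biased two–point space that earlier proofs have to establish or quote. A short variant gives the optimal constant.

## 1 Introduction

A sampling algorithm that simulates a Markov chain comes with a guarantee only if the chain is known to mix quickly, and log–Sobolev inequalities supply some of the sharpest such guarantees. Jerrum and Son [10] proved one for the "π–recursive" chains. Informally, these are the chains whose state space can be cut in two repeatedly, down to single states, so that the two sides of each cut can be coupled along transitions. Examples are the walk on the Boolean cube and the bases–exchange walk on a balanced matroid [6].

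Let $p$ be the least positive probability of a transition between distinct states. The main result of [10], Theorem 5.4 there, is that the log–Sobolev constant of a π–recursive chain satisfies $\alpha\ge p/2$. Its companion, Theorem 4.4 there, is that the spectral gap satisfies $\lambda\ge 2p$. We prove both in full generality and from first principles (Theorems 5.2 and 4.1).

As in [10], the entropy created at each cut is charged to the transitions that cross it. The difficulty is that the two sides may have very unequal probabilities. Earlier proofs collapse each side to a point, and then need a log–Sobolev inequality on two points that holds for every bias. We instead rescale the test function so that its mean squares on the two sides are $1+t$ and $1-t$. Both are then at the same distance from $1$, and the bias drops out. The entropy of the cut is at most $t^2$, and $t^2$ is at most the mean squared difference across the cut. Summing over the cuts finishes the proof. No restriction chains, projection chains, square roots or case distinctions are needed.

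Section 2 fixes notation and reviews earlier proofs. Section 3 defines π–recursive chains and sums over their cuts. Section 4 treats the spectral gap, and Section 5 the log–Sobolev constant. Section 6 applies the results to matroids.

## 2 Spectral gap, log–Sobolev constant and mixing time

Let $M=(\Omega,P)$ be a finite, irreducible, time–reversible Markov chain with at least two states and stationary distribution $\pi$. Call $\{x,y\}$ an *edge* if $x\ne y$ and $P(x,y)>0$. By reversibility this condition is symmetric. Put

$$p=\min\{P(x,y): x\neq y,\ P(x,y)>0\}.$$

Including loops in the minimum could only weaken the bounds below.

Write $\varphi(s)=s\log s$, with natural logarithms and $\varphi(0)=0$. For $f:\Omega\to\mathbb R$ let

$$\mathcal E_M(f,f)=\frac12\sum_{x,y\in\Omega}\pi(x)P(x,y)\,(f(x)-f(y))^2,$$

$$\mathrm{Var}_\pi(f)=\mathrm E_\pi[f^2]-(\mathrm E_\pi f)^2,\qquad \mathcal L_\pi(f)=\mathrm E_\pi[\varphi(f^2)]-\varphi(\mathrm E_\pi[f^2]).$$

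The *spectral gap* $\lambda_M$ and the *log–Sobolev constant* $\alpha_M$ are the largest numbers such that, for all $f$,

$$\lambda_M\mathrm{Var}_\pi(f)\le\mathcal E_M(f,f)\qquad\text{and}\qquad \alpha_M\mathcal L_\pi(f)\le \mathcal E_M(f,f).$$

The *mixing time* $\tau$ is the number of steps needed to come within total variation distance $1/e$ of $\pi$ from the worst starting state. If $P(x,x)\ge1/2$ for all $x$, and $\pi_*=\min_x\pi(x)$, then by [4]

$$\tau=O\!\left(\frac{1+\log\log(1/\pi_*)}{\alpha_M}\right).\tag{1}$$

We use (1) only in Example 6.3.

The original proof [10] decomposes the entropy and the Dirichlet form, and reduces the comparison of their crossterms to an inequality in two real variables. Jerrum's lecture notes [9] give an expository account of this inductive method. Jerrum, Son, Tetali and Vigoda [11] extended it to a general decomposition theorem in terms of restriction and projection chains.

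Hermon and Salez [7] obtained the optimal bound $\alpha_M\ge p$. They state it for measures with the stochastic covering property, but their argument applies to all π–recursive chains. It combines a decomposition lemma, the convexity of $(u,v)\mapsto(\sqrt u-\sqrt v)^2$, and the exact log–Sobolev constant of the biased two–point space [4, Theorem A.2], which is quoted.

For matroids, the theory of log–concave polynomials has removed the need for balance [1, 3], and a recent preprint of Ercan [5] gives $\alpha_M\ge p$ for the bases–exchange walk on every matroid. These results use deeper tools and do not address general π–recursive chains.

## 3 π–recursive Markov chains

For non–empty $S\subseteq\Omega$, let $\pi_S$ be $\pi$ conditioned on $S$, and let $\mathrm E_S$ denote expectation under $\pi_S$. A *split* of $S$ is a partition into non–empty sets $A$ and $B$, together with a *π–matching*. This is a function $w:A\times B\to[0,\infty)$ that vanishes off the edges and satisfies

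$$\sum_{y\in B}w(x,y)=\pi_A(x),\qquad \sum_{x\in A}w(x,y)=\pi_B(y).$$

A set is *recursive* if it is a singleton or has a split into two recursive sets. The chain is *π–recursive* if $\Omega$ is recursive. This is the definition of [10] expressed in terms of sets, since the restriction chain on $S$ used there has distribution $\pi_S$ and retains exactly the edges inside $S$.

Assume that $M$ is π–recursive and fix splits that witness this. They form a binary tree whose root is $\Omega$ and whose leaves are the singletons. Sums over $S$ will run over the internal nodes of this tree.

Fix $f:\Omega\to\mathbb R$. At a node $S$ with split $(A,B,w)$, draw $(x,y)$ from the probability distribution $w$, and put

$$a=\frac{\pi(A)}{\pi(S)},\quad b=\frac{\pi(B)}{\pi(S)},\quad X=f(x),\quad Y=f(y),\quad D_S=\mathrm E[(X-Y)^2].$$

Thus $a+b=1$, and $X$ and $Y$ are distributed as $f$ under $\pi_A$ and $\pi_B$ respectively.

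**Lemma 3.1** $\displaystyle\sum_S\pi(S)\,D_S\le\frac2p\,\mathcal E_M(f,f).$

*Proof.* Since $w(x,y)$ is at most each of its two marginals,

$$\pi(S)w(x,y)=\pi(A)w(x,y)+\pi(B)w(x,y)\le\pi(x)+\pi(y).$$

On an edge, the right–hand side is at most $(\pi(x)P(x,y)+\pi(y)P(y,x))/p$. Multiply by $(f(x)-f(y))^2$ and sum, noting that each edge is cut by exactly one split. □

We also use the standard decomposition of variance and entropy, in the following form. If $\psi$ is a real function on an interval containing the values of $g:\Omega\to\mathbb R$, then

$$\mathrm E_\pi[\psi(g)]-\psi(\mathrm E_\pi g)=\sum_S\pi(S)\Big[a\,\psi(\mathrm E_Ag)+b\,\psi(\mathrm E_Bg)-\psi(\mathrm E_Sg)\Big].\tag{2}$$

The sum telescopes: for each node $T$ other than the root and the leaves, the term $\pi(T)\psi(\mathrm E_Tg)$ occurs once with each sign. Note that $\mathrm E_Sg=a\,\mathrm E_Ag+b\,\mathrm E_Bg$.

## 4 Spectral gap of π–recursive Markov chains

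The spectral gap shows the pattern of the argument in its easiest case. The calculation is that of [10], and Section 5 does not depend on it.

**Theorem 4.1** *If $M$ is π–recursive, then $\lambda_M\ge2p$.*

*Proof.* Take $\psi(s)=s^2$ and $g=f$ in (2). The bracket equals $ab\,(\mathrm EX-\mathrm EY)^2$, which is at most $D_S/4$. By Lemma 3.1, $\mathrm{Var}_\pi(f)\le\mathcal E_M(f,f)/(2p)$. □

## 5 log–Sobolev constant of π–recursive Markov chains

With $\psi=\varphi$ and $g=f^2$, identity (2) reads $\mathcal L_\pi(f)=\sum_S\pi(S)\,C_S$, where

$$C_S=a\,\varphi(\mathrm E[X^2])+b\,\varphi(\mathrm E[Y^2])-\varphi\big(a\,\mathrm E[X^2]+b\,\mathrm E[Y^2]\big).$$

The only estimate we need for $\varphi$ is

$$z\le\varphi(1+z)\le z+z^2\qquad(z\ge-1).\tag{3}$$

For $z>-1$ this is $\log s\le s-1$ at $s=1/(1+z)$ and at $s=1+z$. For $z=-1$ it is immediate.

**Lemma 5.1** *For every split, $C_S\le D_S$.*

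*Proof.* If $f$ vanishes on $S$, both sides are zero. Multiplying $f$ by $k>0$ multiplies both sides by $k^2$, because the terms in $\log k$ cancel. So we may assume that

$$\mathrm E[X^2]=1+t,\qquad \mathrm E[Y^2]=1-t$$

for some $t\in[-1,1]$. Then $a\,\mathrm E[X^2]+b\,\mathrm E[Y^2]=1+(a-b)t$, and (3) gives

$$C_S\le a(t+t^2)+b(-t+t^2)-(a-b)t=t^2.$$

By Cauchy–Schwarz and $(X+Y)^2\le2X^2+2Y^2$,

$$4t^2=\big(\mathrm E[(X+Y)(X-Y)]\big)^2\le\mathrm E[(X+Y)^2]\,D_S\le4D_S.\qquad\square$$

The main theorem of [10] follows.

**Theorem 5.2** *If $M$ is π–recursive, then $\alpha_M\ge p/2$.*

*Proof.* By Lemmas 5.1 and 3.1, every $f$ satisfies

$$\mathcal L_\pi(f)=\sum_S\pi(S)\,C_S\le\sum_S\pi(S)\,D_S\le\frac2p\,\mathcal E_M(f,f).\qquad\square$$

**Remark:** Write $U=\mathrm E[X^2]$ and $V=\mathrm E[Y^2]$. In its most economical form, the argument of [10] runs

$$C_S\le\frac{ab\,(U-V)^2}{aU+bV}\le\big(\sqrt U-\sqrt V\big)^2\le D_S.$$

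It expands the logarithm about the weighted mean $aU+bV$. A further inequality (Lemma 5.3 of [10]) is then needed to eliminate $a$ and $b$. The proof in [7] also passes through $(\sqrt U-\sqrt V)^2$, by way of the exact two–point constant. We expand about the unweighted mean $(U+V)/2$, so the weights disappear in the first estimate and that stage is not needed.

The tools themselves are classical. The freedom to choose the point of expansion is the variational formula for entropy, used by Holley and Stroock [8]. The quantity $(U-V)^2/(U+V)$ is familiar from comparisons of entropy, triangular discrimination and Hellinger distance; see [12].

### 5.1 The optimal constant

The proof of the main theorem is complete. At the cost of taking one second derivative, we can also recover the improvement of Hermon and Salez [7], again without a separate two–point inequality. The calculation is modelled on the usual proof of Rothaus's lemma [2, Section 5.1].

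**Lemma 5.3** *For every split, $C_S\le D_S/2$.*

*Proof.* Replacing $f$ by $|f|$ preserves $C_S$ and does not increase $D_S$. By continuity we may therefore assume $f>0$. Write $D=D_S$, and for $s\in[-1,1]$ put

$$Z_s=\frac{1+s}2X+\frac{1-s}2Y,\qquad q(s)=\mathrm E[Z_s^2],\qquad r(s)=a\,q(s)+b\,q(-s).$$

Then $q'(s)=\mathrm E[Z_s(X-Y)]$, so $q'(s)^2\le D\,q(s)$ by Cauchy–Schwarz. Each of the functions $q(s)$, $q(-s)$ and $r(s)$ is positive and has second derivative $D/2$. Any such function $h$ satisfies

$$(\varphi\circ h)''=\frac D2\,(1+\log h)+\frac{(h')^2}{h}.$$

Let $F(s)=a\,\varphi(q(s))+b\,\varphi(q(-s))-\varphi(r(s))$. Dropping the term $-(r')^2/r$ and using the concavity of the logarithm,

$$F''(s)\le\frac D2\Big[a\log q(s)+b\log q(-s)-\log r(s)\Big]+aD+bD\le D.$$

Since $r(0)=q(0)$ and $r'(0)=(a-b)q'(0)$, we have $F(0)=F'(0)=0$. Hence $C_S=F(1)\le D/2$. □

**Theorem 5.4** *If $M$ is π–recursive, then $\alpha_M\ge p$.*

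*Proof.* Use Lemma 5.3 in place of Lemma 5.1 in the proof of Theorem 5.2. □

## 6 Application

### 6.1 Balanced matroids

Two bases of a matroid are *adjacent* if their symmetric difference has two elements. A matroid is *negatively correlated* if a uniformly random basis $R$ satisfies

$$\Pr[e,e'\in R]\le\Pr[e\in R]\,\Pr[e'\in R]$$

for all distinct elements $e,e'$. It is *balanced* if it and all its minors are negatively correlated. Graphic matroids are balanced [6].

Like [10], we verify that balanced matroids meet the hypothesis of our theorems by using the fractional matching theorem of Feder and Mihail [6]:

*Let $e$ lie in some but not all bases of a balanced matroid. Then the uniform distributions on the bases containing $e$ and on the bases omitting $e$ have a coupling supported on adjacent pairs.*

### 6.2 Spectral gap and log–Sobolev constant of balanced matroids

**Corollary 6.1** *Let $M$ be the walk on the bases of a balanced matroid that moves to each adjacent basis with probability $p>0$ and otherwise stays put. Then $\lambda_M\ge2p$ and $\alpha_M\ge p$.*

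*Proof.* The walk is symmetric and irreducible, so $\pi$ is uniform. Let $S$ be a non–empty set of bases obtained by prescribing that certain elements be present and certain others absent. Removing the prescribed elements identifies $S$, with its adjacencies, with the bases of a minor, which is balanced.

If $|S|>1$, some element lies in some but not all members of $S$. The Feder–Mihail theorem then splits $S$ into two smaller sets of the same form. By induction on $|S|$, every such set is recursive. In particular $\Omega$ is, so Theorems 4.1 and 5.4 apply. □

**Example 6.2** *The hypercube.* On $\{-1,1\}^d$, move to each neighbour with probability $p<1/d$. Each subcube splits along any free coordinate, with $w$ uniform on the edges in that direction. So the walk is π–recursive.

For $f(x)=1+\varepsilon x_1$ we have

$$\mathcal E_M(f,f)=2p\varepsilon^2,\qquad \mathrm{Var}_\pi(f)=\varepsilon^2,\qquad \mathcal L_\pi(f)=2\varepsilon^2+O(\varepsilon^3).$$

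Hence $\lambda_M=2p$ and $\alpha_M=p$, and the constants in Theorems 4.1 and 5.4 cannot be improved.

**Example 6.3** *Bases and spanning trees.* Take a balanced matroid of rank $n\ge2$ on $m$ elements. With probability $1/2$ do nothing. Otherwise choose an element of the current basis and an element of the ground set uniformly at random, and exchange them if the result is a basis.

Here $p=1/(2mn)$ and $1/\pi_*\le m^n$. Corollary 6.1 and (1) give

$$\tau=O\big(mn(\log n+\log\log m)\big).$$

For the spanning trees of a connected simple graph with $n$ vertices and $m$ edges, this is the $O(mn\log n)$ bound of [10].
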